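# The Price of Monotone Aging for Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a predictor receives features from several sources, its minimum training loss depends on the vector of their ages. We ask which features make this loss non-decreasing in every age, for every forecasting task. For one Markov source, the latest sample is enough. For correlated sources, we prove three results. (i) For any stationary signals, features that contain the latest samples age monotonically if and only if they are as informative as the entire signal histories. (ii) For almost every jointly Markov source, monotonicity on the ages $0,\ldots,D$ requires features as large as a raw window of $D+1$ samples. Under a mild nondegeneracy condition, finite-valued features can be monotone at all ages only if the sources are independent. (iii) For every finite irreducible aperiodic Markov source, the smallest violation of monotonicity achievable with input length $b$ is eventually zero, decays exponentially, or is exactly of order $1/b$. In the last case, sliding windows never approach monotonicity, while windows that restart on a common clock attain the optimal order.

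## I. Introduction

Many status-update policies minimize a non-decreasing function of the *age of information (AoI)* [1], [2]. For one Markov source, the data processing inequality justifies this choice. Forecasting systems, however, usually combine correlated features whose ages differ.

Shisher, Qin, Yang, Yan, and Sun [3] studied this setting. They showed that the minimum training loss is nearly monotone in the age vector if the target, the fresher features, and the staler features nearly form a Markov chain. In their solar power experiment, the loss became nearly monotone as the input length $b$ grew, which they explained by a high-order Markov approximation. Further experiments appear in [4], and the explanation was proved in [5] for one Gaussian AR($p$) source, where $b\ge p$ suffices.

For several sources, [6] and [7] design schedulers for general functions of the age vector. Closest in spirit to our work, [8] shows that old samples matter for scheduling correlated Wiener processes, however weak the correlation. These works leave a basic question open: *can the transmitters make fresher always better, by lengthening or redesigning their features, and at what cost?* Our contributions are as follows.

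- We prove a converse to the Markov chain criterion of [3]: monotonicity for all tasks forces the Markov condition, and forces the features to lose nothing relative to the full histories (Theorem 1). Blackwell's theorem [9] and its dynamic version [10] give only the existence of a degrading channel, which is weaker than conditional independence.

- We determine the cost of exact monotonicity (Theorem 2). For almost every jointly Markov source, no compression of the raw window is possible, even with unbounded transmitter memory. In particular, the single-source conclusion of [5] has no general counterpart for correlated sources.

- We classify finite Markov sources by how fast monotonicity can be approached as $b$ grows (Theorems 3 and 4). The decisive condition is filter stability for *every subset* of the sources.

Forgetting of a single filter is only a tool here, and we claim no novelty for it. We take its characterization from [11], [12], and obtain a rate by the exterior-power argument of [13]; see also [14].

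## II. System Model

There are $m\ge2$ transmitters. Transmitter $l$ observes a signal $s_{l,t}$ in a finite alphabet $\mathcal S_l$ with at least two letters. The process $S_t=(s_{1,t},\ldots,s_{m,t})$, $t\in\mathbb Z$, is stationary. For $A\subseteq\{1,\ldots,m\}$, write $s_{A,t}=(s_{l,t})_{l\in A}$. The transmitters may share a *clock* $\Theta_t$, which is any stationary process independent of the signals.

**Definition 1 (Admissible features).** Finite-valued features
$$X_{l,t}=f_l(\Theta_t,s_{l,t},s_{l,t-1},\ldots)\in\mathcal X_l$$
are *admissible* if $s_{l,t}$ is a function of $X_{l,t}$. They have *input length* $b$ if $f_l$ uses only $\Theta_t$ and the latest $b$ samples.

Some requirement of this kind is necessary, because constant features are trivially monotone. The main example is the *sliding window* $X_{l,t}=(s_{l,t-b+1},\ldots,s_{l,t})$ used in the experiments of [3]. All features below are admissible.

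At time $0$, a receiver with age vector $\delta\in\{0,1,\ldots\}^m$ knows $\delta$ and
$$X_{-\delta}=(X_{1,-\delta_1},\ldots,X_{m,-\delta_m}).$$
The *full history* $Z_\delta$ consists of the clock process and all samples $s_{l,t}$ with $t\le-\delta_l$. Its recent samples are denoted by
$$R_{\delta,k}=(s_{l,t}:\ 1\le l\le m,\ -k<t\le-\delta_l).$$
Vectors are compared coordinatewise, and $\delta\vee k$ has entries $\max\{\delta_l,k\}$. Note that $Z_\delta$ determines $X_{-\delta'}$ whenever $\delta\le\delta'$.

We call $S_t$ a *Markov source* if it is an irreducible aperiodic Markov chain on a set $\mathcal S\subseteq\prod_l\mathcal S_l$. Then $n=|\mathcal S|\ge2$ is its number of states, $P$ is its transition matrix, and $\pi$ is its stationary row vector.

## III. Monotone Aging From an Information Theoretic Perspective

### A. Minimum Training Loss

A *task* consists of a target $Y_t=g(S_t,\ldots,S_{t+h})$, with any finite horizon $h\ge0$, and a loss function $L:\mathcal Y\times\mathcal A\to[0,1]$. As in [3], all predictors are allowed. The minimum loss given an observation $W$ is therefore the generalized conditional entropy
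$$H_L(Y|W)=\mathbb E\Big[\inf_{a\in\mathcal A}\sum_yP_{Y|W}(y)L(y,a)\Big].$$
The infimum is concave in $P_{Y|W}$ and 1-Lipschitz in total variation.

We write $H_{\rm Br}$ for the entropy of the Brier loss $L(y,q)=\frac12\|e_y-q\|_2^2$, where $e_y$ is a unit vector and $q$ is a distribution. If $W$ is a function of $W'$, then
$$H_{\rm Br}(Y|W)-H_{\rm Br}(Y|W')=\tfrac12\mathbb E\|P_{Y|W'}-P_{Y|W}\|_2^2.\tag{1}$$

Two simplifications hold for a Markov source. First, every task reduces to one with target $S_0$ and loss $\mathbb E[L(Y_0,a)|S_0]$. Second,
$$H_L(Y_0|Z_\delta)=H_L(Y_0|S_{-k},R_{\delta,k})\qquad\text{for }k\ge\max_l\delta_l.\tag{2}$$

### B. Violation and Excess Loss

**Definition 2.** The *violation of monotonicity* and the *excess loss* of a family of features are
$$V=\sup_{\text{tasks}}\ \sup_{\delta\le\delta'}\big[H_L(Y_0|X_{-\delta})-H_L(Y_0|X_{-\delta'})\big],$$
$$F(\delta)=\sup_{\text{tasks}}\big[H_L(Y_0|X_{-\delta})-H_L(Y_0|Z_\delta)\big].$$
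For $D\ge1$, let $V_D$ be the violation with all ages restricted to $\{0,\ldots,D\}$, and let $F_D$ be the maximum of $F$ over these ages. The features are *monotone* if $V=0$, and *lossless* if $F\equiv0$.

Since $Z_\delta$ determines every staler feature vector, data processing gives
$$V\le\sup_\delta F(\delta),\qquad V_D\le F_D.\tag{3}$$

## IV. Impact of Feature Design on Monotone Aging

### A. Monotone Features Are Lossless

The following lemma allows us to reverse (3). It says that nearly monotone features are almost as useful as older features together with all the samples taken in between.

**Lemma 1.** For every task, every $\delta\in\{0,\ldots,D\}^m$, and every $k\ge0$,
$$H_L(Y_0|X_{-\delta})\le H_L(Y_0|X_{-(\delta\vee k)},R_{\delta,k})+kV_D.$$

**Theorem 1.** Let the signals be stationary.

(a) The following are equivalent:

1. The features are monotone.
2. The features are lossless.
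3. $Y_0\leftrightarrow X_{-\delta}\leftrightarrow X_{-\delta'}$ is a Markov chain for every target and all $\delta\le\delta'$.

(b) For a Markov source, $V_D\le F_D\le D\,V_D$.

*Proof.* See Appendix A, which also proves Lemma 1. ∎

Thus, whenever the features discard information that is useful for forecasting, there is a task for which staler features are strictly better. Part (b) quantifies this with no dependence on the alphabets or the number of sources.

### B. Feature Size under Exact Monotonicity

Suppose that $\mathcal S=\prod_l\mathcal S_l$. Fix a source $l$ and write a state as $(x,y)$, where $x$ is the value of source $l$ and $y$ collects the other values. The *blocks* of $P$ for this source are the square matrices
$$P_{xx'}(y,y')=P\big((x,y),(x',y')\big).$$
Call the Markov source *nondegenerate* if all entries of $P$ are positive and, for each $l$, some diagonal block $P_{oo}$ is nonsingular. By diagonal dominance, this includes every positive $P$ whose diagonal entries exceed $1/2$.

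**Theorem 2.**

(a) Consider a nondegenerate Markov source in which the process $s_l$ is not independent of the other processes. Then $V_D=0$ implies $|\mathcal X_l|\ge D-2$. Moreover, a nondegenerate Markov source admits monotone features if and only if its $m$ signal processes are mutually independent.

(b) For Lebesgue-almost every $P$ on $\prod_l\mathcal S_l$ and every $D\ge1$, $V_D=0$ implies
$$|\mathcal X_l|\ge|\mathcal S_l|^{D+1}\qquad\text{for all }l.$$
Sliding windows of length $D+1$ achieve $V_D=0$ with these sizes.

*Proof.* See Appendix B. ∎

When all ages are equal, one sample per source is lossless for a Markov source. The entire cost in Theorem 2 therefore comes from unequal ages. The experiment in [3, Sec. V-B] that compares input lengths uses equal ages, so it does not exhibit this cost.

### C. Input Length under Approximate Monotonicity

Let $V^{\rm sl}(b)$ be the violation of sliding windows of length $b$. Let $V^*(b)\le V^{\rm sl}(b)$ be the infimum of $V$ over all clocks and all features of input length $b$.

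We first give a construction that needs no Markov assumption. Let $\Theta_0$ be uniform on $\{0,\ldots,b-1\}$ and let $\Theta_t=(\Theta_0+t)\bmod b$. The *restarting window* is
$$X_{l,t}=(\Theta_t,s_{l,t-\Theta_t},\ldots,s_{l,t}),$$
so all transmitters clear their windows at the same instants. Let $\beta(k)$ be the usual $\beta$-mixing coefficient: the total variation distance between the joint law of $((S_t)_{t\le0},(S_t)_{t\ge k})$ and the product of its marginals.

**Theorem 3.** For any stationary signals, restarting windows satisfy
$$V\le\frac mb\sum_{k=1}^b\beta(k).$$

*Proof.* See Appendix C. ∎

For a Markov source, a subset $A$, and a value $a$ of $s_{A,t}$, define
$$M^A_a(z,z')=P(z,z')\,\mathbf 1\{z'_A=a\}.$$
For $A=\emptyset$, the only such matrix is $P$.

**Definition 3 (Rank-one condition [11]).** The subset $A$ is *stable* if the closure of
$$\{cM^A_{a_1}\cdots M^A_{a_k}:\ c\ge0,\ k\ge1\}$$
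contains a matrix of rank one.

By [12], this means that an observer of $s_A$ gains nothing in the limit from learning a remote past state; see (6) below. The empty set and the full set are always stable. If $P$ is positive, every subset is stable, by the Perron–Frobenius theorem applied to powers of one $M^A_a$.

**Theorem 4.** Every Markov source satisfies exactly one of the following, with constants $c,C>0$ and $\rho\in(0,1)$ that depend only on the source.

- **(I)** $V^*(b)=V^{\rm sl}(b)=0$ for all $b\ge mn^2$.
- **(II)** $c^b\le V^*(b)\le V^{\rm sl}(b)\le C\rho^b$ for all $b\ge1$.
- **(III)** $V^{\rm sl}(b)\ge c$ and $c/b\le V^*(b)\le C/b$ for all $b\ge1$.

Case (III) holds if and only if some subset of the sources is not stable.

*Proof.* See Appendix D. ∎

Hence, if input length $mn^2$ does not give exact monotonicity, no finite length does. Intermediate rates, such as $1/b^2$, never occur. By Theorem 2, a nondegenerate source is in case (I) when its signals are independent, and in case (II) otherwise.

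### D. Dynamic AoI and Other Variations

*Dynamic AoI.* Let $\Delta_c\le_{st}\Delta_d$ be stochastically ordered age vectors, independent of the signals and the clock. They can be coupled so that $\Delta_c\le\Delta_d$ [15]. Therefore
$$H_L(Y_0|X_{-\Delta_c},\Delta_c)\le H_L(Y_0|X_{-\Delta_d},\Delta_d)+V.$$
Constant ages show that $V$ is the best error term that is uniform over tasks and age distributions. So Theorem 4 also governs the joint training comparison in [3, Theorem 2].

*Positive minimum age.* For a Markov source with nonsingular $P$, the violations are not an artifact of age zero. If $L'(\cdot,a)=P^{-\tau}L(\cdot,a)$, then $H_{L'}(S_0|X_{-\delta-\tau\mathbf 1})=H_L(S_0|X_{-\delta})$. After rescaling $L'$ to $[0,1]$, we see that requiring all ages to be at least $\tau$ reduces $V$ by at most the factor $2\|P^{-\tau}\|_\infty$.

*Classification.* Since features are finite-valued, any violation persists on some finite set of $r$ actions. Let $\bar L(y)$ be the mean of $L(y,\cdot)$ over this set. Given $Y_0=y$, draw a label equal to $a$ with probability $(1+\bar L(y)-L(y,a))/r$. Predicting this noisy label under 0–1 loss reproduces the violation, divided by $r$.

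## V. Case Studies

### A. Degenerate Dependence

Two identical copies of a Markov chain are lossless with $b=1$. So are correlated signals that are i.i.d. over time. The first example lacks positivity and the second has singular blocks, so neither part of nondegeneracy can simply be dropped from Theorem 2(a).

### B. Sensors with Simultaneous Changes

Consider two bits. In each slot, with probability $\lambda\in(0,1)$, both are redrawn independently and uniformly; otherwise both are kept. With $J$ the all-ones matrix, the blocks are
$$P_{xx}=(1-\lambda)I+\tfrac\lambda4J,\qquad P_{xx'}=\tfrac\lambda4J\quad(x\ne x').$$
This source is reversible and nondegenerate, and the two bits are independent at each instant. The two processes are nevertheless dependent, so no admissible features are monotone.

For ages up to $D$, it suffices to send the current bit and the length of its current run, capped at $D+1$. Indeed, the posterior depends only on the two delivered bits and on whether the fresher signal changed between the two timestamps. These features have $2(D+1)$ values, so the linear order in Theorem 2(a) is sharp.

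### C. An Increment Sensor and a Position Sensor

Let $U_t$ be i.i.d. fair bits, and set
$$s_{1,t}=U_t\oplus U_{t-1},\qquad s_{2,t}=U_t,\qquad Y_t=s_{1,t}\oplus s_{2,t}=U_{t-1}.$$
This four-state source mixes exactly in two steps. Observing $s_1$ alone is a classical example of an unstable filter [12, Example 3.3].

Use sliding windows and 0–1 loss. At ages $(0,b+1)$, flipping $U_{-b},\ldots,U_0$ preserves both features and flips $Y_0$, so the loss is $1/2$. At the staler ages $(1,b+1)$, the receiver computes
$$Y_0=s_{2,-b-1}\oplus s_{1,-b}\oplus\cdots\oplus s_{1,-1}$$
without error. Thus, for every input length, one extra slot of age turns useless features into perfect ones.

Here $\beta(1)=1/2$ and $\beta(k)=0$ for $k\ge2$. Theorems 1(b) and 3 give
$$\frac1{2(b+1)}\le V^*(b)\le\frac1b.$$
If $s_1$ is corrupted by independent bit flips with probability $p\in(0,1/2)$, the source moves to case (II). The same pair of ages then gives $V^{\rm sl}(b)\ge\frac12(1-2p)^b$.

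## VI. Conclusion

For features that retain the latest sample, monotone aging is equivalent to losslessness. For generic correlated Markov sources, this requires a number of bits that grows linearly with the largest age. Approximate monotonicity follows one of three laws, and sliding windows approach it exactly when every subset of the sources has a stable filter. These are worst-case statements over tasks, and a particular task may still have a monotone loss. We have not determined the exact exponent in case (II).

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[2] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, 2019.

[3] M. K. C. Shisher, H. Qin, L. Yang, F. Yan, and Y. Sun, "The age of correlated features in supervised learning based forecasting," arXiv:2103.00092.

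[4] M. K. C. Shisher, Y. Sun, and I-H. Hou, "Timely communications for remote inference," arXiv:2404.16281.

[5] M. K. C. Shisher and Y. Sun, "On the monotonicity of information aging," arXiv:2403.03380.

[6] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "AoI-based scheduling of correlated sources for timely inference," arXiv:2509.01926.

[7] K. Zhang, Y. Sun, and B. Ji, "Multimodal remote inference," arXiv:2508.07555.

[8] A. Li, E. Uysal, and M. Skoglund, "Remote fusion estimation of correlated Wiener processes: Age versus memory," arXiv:2612.44280.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[10] F. Buscemi and N. Datta, "Equivalence between divisibility and monotonic decrease of information in classical and quantum stochastic processes," *Phys. Rev. A*, vol. 93, 2016.

[11] F. Kochman and J. Reeds, "A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains," *Ann. Appl. Probab.*, vol. 16, 2006.

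[12] P. Chigansky and R. van Handel, "A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains," *Ann. Appl. Probab.*, vol. 20, 2010.

[13] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini, "Invariant measure for quantum trajectories," *Probab. Theory Related Fields*, vol. 174, 2019.

[14] N. F. Travers, "Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition," arXiv:1211.6181.

[15] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[16] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* We use the standard device of treating a decision rule as an action. Given a finite-valued variable $R$, take $(Y_0,R)$ as the target and maps $\psi$ from the values of $R$ to $\mathcal A$ as the actions. Set $L'((y,r),\psi)=L(y,\psi(r))$. Optimizing each $\psi(r)$ separately gives, for every observation $W$,
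$$H_{L'}(Y_0,R\,|\,W)=H_L(Y_0|W,R).\tag{4}$$

Let $h_j=H_L(Y_0|X_{-(\delta\vee j)},R_{\delta,j})$. Passing from $R_{\delta,j}$ to $R_{\delta,j+1}$ adds the samples $s_{l,-j}$ with $\delta_l\le j$. By admissibility, $X_{-(\delta\vee j)}$ already determines them. Hence
$$h_j=H_L(Y_0|X_{-(\delta\vee j)},R_{\delta,j+1}).$$

The pair $(Y_0,R_{\delta,j+1})$ is a function of $S_{-j},\ldots,S_h$, so it is a valid target at time $-j$. By (4), $h_j$ and $h_{j+1}$ are the losses of one task at that time, at the ages $(\delta\vee j)-j\mathbf 1$ and $(\delta\vee(j+1))-j\mathbf 1$. These age vectors are ordered and lie in $\{0,\ldots,D\}^m$. Stationarity gives $h_j\le h_{j+1}+V_D$. Summing over $j<k$ proves the lemma.

*Part (a).* If $V=0$, Lemma 1 gives $H_L(Y_0|X_{-\delta})\le H_L(Y_0|R_{\delta,k})$ for all $k$. By martingale convergence and independence of the clock, the right side tends to $H_L(Y_0|Z_\delta)$. So the features are lossless.

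If the features are lossless, (1) gives $P_{Y_0|Z_\delta}=P_{Y_0|X_{-\delta}}$ almost surely. Since $Z_\delta$ determines $X_{-\delta'}$, the Markov chain condition follows. That condition implies $V=0$ by data processing.

*Part (b).* The first inequality is (3). For the second, take $k=D$ in Lemma 1. Then $X_{-(\delta\vee D)}$ determines $S_{-D}$, and (2) applies. ∎

## Appendix B: Proof of Theorem 2

Assume that $P$ is positive, and fix $l$. For a word $u=(x_0,\ldots,x_k)$, put $P_u=P_{x_0x_1}\cdots P_{x_{k-1}x_k}$. Write $U\sim U'$ if $U=\Lambda U'$ for a diagonal matrix $\Lambda$ with positive diagonal. This relation is preserved when a common nonsingular right factor is attached or cancelled.

Call two words of $D+1$ letters *separated* if their last letters differ, or if they have equally long suffixes $u,u'$ with $P_u\not\sim P_{u'}$.

*Step 1: If $V_D=0$, every family of pairwise separated words has at most $|\mathcal X_l|$ members.*

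For $1\le k\le D$, give source $l$ age $0$ and all other sources age $k$. Given the full history, the law of $y_0$ is the normalized row $y_{-k}$ of $P_{(x_{-k},\ldots,x_0)}$. By Theorem 1(b) and (1), this row is almost surely a function of $X_{l,0}$ and the other sources' features at time $-k$.

Conditionally on the clock and the signals before time $-D$, each of the finitely many continuations on $[-D,0]$ has positive probability. We can therefore fix a clock path and a past for which these identities, and admissibility, hold for every continuation and every $k$.

Suppose that two words $(x_{-D},\ldots,x_0)$ then produce the same $X_{l,0}$. Their last letters agree. Pair both words with the same arbitrary $(y_{-D},\ldots,y_0)$, so that the other features also agree. All the normalized rows above must coincide. Hence the words are not separated.

*Step 2: Let $Q=P_{oo}$ be nonsingular. If $P_u\sim Q^k$ for all $u=(x_0,\ldots,x_{k-1},o)$ with $k\le3$, then $s_l$ is independent of the other signals.*

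The case $k=1$ gives $P_{xo}=\Lambda_xQ$. The case $k=2$ gives $P_{xx'}\Lambda_{x'}Q=\Lambda_{xx'}Q^2$. Here $\Lambda_x$ and $\Lambda_{xx'}$ are diagonal with positive diagonal. Thus
$$P_{xx'}=\Lambda_{xx'}Q\Lambda_{x'}^{-1}.$$
Apply the case $k=3$ to $(o,x,x',o)$ and cancel $Q^2$. This gives $Q\Lambda_x^{-1}\Lambda_{xx'}\sim Q$. Since all entries of $Q$ are positive, $\Lambda_x^{-1}\Lambda_{xx'}=a(x,x')I$ for a scalar $a(x,x')>0$.

With $v(x,y)=1/\Lambda_x(y,y)$, we obtain
$$P\big((x,y),(x',y')\big)=a(x,x')\,Q(y,y')\,\frac{v(x',y')}{v(x,y)}.$$
The rows of $P$ sum to one, so $v$ is a positive eigenvector of $a\otimes Q$. By Perron–Frobenius, $v$ is the tensor product of positive eigenvectors of $a$ and $Q$. Therefore $P$ is a tensor product of two stochastic matrices. Its stationary law is also a product, which proves independence.

*Part (a).* By Step 2, there is a word $u=(x_0,\ldots,x_{k-1},o)$ with $k\le3$ and $P_u\not\sim Q^k$. Choose $k$ minimal. For $D\ge3$, consider the words
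$$w_j=o^{D-k-j}\,u\,o^j,\qquad 0\le j\le D-k.$$
Let $j<j'$ and compare the suffixes with $k+j+1$ letters. The suffix of $w_j$ has product $P_uQ^j\not\sim Q^{k+j}$. The suffix of $w_{j'}$ consists of a proper, possibly empty, suffix of $u$ followed by copies of $o$. By minimality of $k$, its product is $\sim Q^{k+j}$.

These words are therefore pairwise separated, and Step 1 gives $|\mathcal X_l|\ge D-k+1\ge D-2$. The bound is trivial for $D<3$.

If $V=0$, letting $D\to\infty$ shows that each signal process is independent of all the others jointly. So they are mutually independent. Conversely, mutually independent components of a Markov source are themselves Markov. Then $X_{l,t}=s_{l,t}$ is lossless, and hence monotone.

*Part (b).* For almost every $P$, the entries are positive, all blocks are nonsingular, and $P_{xx'}\not\sim P_{\tilde xx'}$ whenever $x\ne\tilde x$. Indeed, the entries in one block column can be perturbed freely by compensating in another. So each exception lies in the zero set of a nonzero polynomial.

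Take two distinct words with the same last letter, and start their suffixes at the last position where they differ. The products are $P_{xx'}W$ and $P_{\tilde xx'}W$, with $x\ne\tilde x$ and $W$ nonsingular. Hence all $|\mathcal S_l|^{D+1}$ words are pairwise separated, and Step 1 gives the bound.

Finally, at ages up to $D$, sliding windows of length $D+1$ determine $(S_{-D},R_{\delta,D})$. By (2) and (3), they have $V_D=0$. ∎

## Appendix C: Proof of Theorem 3

Suppose that $(Y,W)$ depends only on signals at times $\ge t+k$, and $U$ only on signals at times $\le t$. Then
$$H_L(Y|W)\le H_L(Y|W,U)+\beta(k).\tag{5}$$
To see this, replace their joint law by the product law, under which $U$ is useless. The expected loss of any predictor changes by at most $\beta(k)$.

Let $W_\delta$ consist of $\Theta_0$ and the samples $s_{l,t}$ with $-\Theta_0\le t\le-\delta_l$. These are the delivered samples taken since the latest restart. Thus $X_{-\delta}$ determines $W_\delta$, and $W_\delta$ determines $W_{\delta'}$ for $\delta\le\delta'$. It follows that
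$$H_L(Y_0|X_{-\delta})\le H_L(Y_0|W_{\delta'}).$$

Condition on $\Theta_0=j$. The rest of $X_{-\delta'}$ comes from sources with $\delta'_l>j$. The samples of such a source end $\delta'_l-j$ slots before time $-j$. Applying (5) with the smallest of these gaps and averaging over $j$ yields
$$H_L(Y_0|W_{\delta'})-H_L(Y_0|X_{-\delta'})\le\frac1b\sum_{j=0}^{b-1}\ \sum_{l:\,\delta'_l>j}\beta(\delta'_l-j)\le\frac mb\sum_{k=1}^b\beta(k).$$
The last step uses that $\beta$ is non-increasing. ∎

## Appendix D: Proof of Theorem 4

We use the following result [12, Theorems 2.7 and 3.1]. Put
$$\mathcal F_A=\sigma(s_{A,t}:t\le0),\qquad \mathcal F_A^+=\bigcap_{k\ge0}\big(\mathcal F_A\vee\sigma(S_t:t\le-k)\big).$$
Then
$$A\text{ is stable}\iff P_{S_0|\mathcal F_A}=P_{S_0|\mathcal F_A^+}\ \text{ almost surely}.\tag{6}$$

Let $F_b^{\rm sl}$ denote the excess loss of sliding windows of length $b$. Every feature of input length $b$ is a function of the sliding window and the independent clock. Its excess loss is therefore at least $F_b^{\rm sl}$, and Theorem 1(b) gives
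$$V^*(b)\ge F_b^{\rm sl}(\delta)/D\qquad\text{for }\delta\in\{0,\ldots,D\}^m.\tag{7}$$

We also need two lemmas.

**Lemma 2.** If all subsets are stable, then $\sup_\delta F_b^{\rm sl}(\delta)\le C\rho^b$ for some $C>0$ and $\rho<1$.

*Proof.* See Appendix E. ∎

**Lemma 3.** Suppose that sliding windows of length $mn^2$ are not lossless. Then there are $c,C>0$ such that, for every $b\ge1$, some $\delta$ with $\max_l\delta_l\le Cb$ has $F_b^{\rm sl}(\delta)\ge c^b$.

*Proof.* See Appendix F. ∎

*All subsets are stable.* If sliding windows of length $mn^2$ are lossless, so are all longer ones, and (I) holds. Otherwise, Lemma 2 and (3) give the upper bound in (II). Lemma 3 and (7) give the lower bound, after decreasing $c$.

*Some subset $A$ is not stable.* By (1) and (6),
$$\kappa=H_{\rm Br}(S_0|\mathcal F_A)-H_{\rm Br}(S_0|\mathcal F_A^+)>0.$$
For a Markov source, $\beta(k)$ decays exponentially. Choose an integer $\gamma\ge0$ with $\beta(\gamma+1)\le\kappa/2$. Set $\delta_l=0$ for $l\in A$, and $\delta_l=b+\gamma$ otherwise. For sliding windows, (5) gives
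$$H_{\rm Br}(S_0|X_{-\delta})\ge H_{\rm Br}(S_0|\mathcal F_A)-\kappa/2.$$
Also, $\mathcal F_A^+\subseteq\sigma(Z_\delta)$. Hence $F_b^{\rm sl}(\delta)\ge\kappa/2$, and (7) yields
$$V^*(b)\ge\frac{\kappa}{2(b+\gamma)}.$$

Next, apply Lemma 1 to sliding windows with $k=\gamma+1$. The pair $(X_{-(\delta\vee k)},R_{\delta,k})$ determines $s_A$ on $[-b-\gamma,0]$ and the whole state $S_{-b-\gamma}$. By (2), it is as informative as $Z_\delta$. Therefore
$$V^{\rm sl}(b)\ge\frac{F_b^{\rm sl}(\delta)}{\gamma+1}\ge\frac{\kappa}{2(\gamma+1)}.$$
Theorem 3 gives $V^*(b)\le\frac mb\sum_{k\ge1}\beta(k)$, which completes (III). The three cases are mutually exclusive. ∎

## Appendix E: Proof of Lemma 2

Suppose that a prescribed subset of the sources is observed at each time in $(-k,0]$, with overall outcome $W$. For a value $w$, let $M_w$ be the corresponding product of matrices $M^A_a$, so that
$$M_w(z,j)=\Pr(W=w,S_0=j\mid S_{-k}=z).$$
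Let $p_w=\pi M_w\mathbf 1$ and $\pi_*=\min_z\pi_z$. Values with $p_w=0$ have $M_w=0$ and are omitted. Define
$$\xi_{z,w}=e_zM_w-(e_zM_w\mathbf 1)\frac{\pi M_w}{p_w},$$
$$d=\mathbb E\|P_{S_0|S_{-k},W}-P_{S_0|W}\|_1=\sum_{z,w}\pi_z\|\xi_{z,w}\|_1,$$
$$f=\sum_w\sqrt{\sigma_1(M_w)\sigma_2(M_w)},$$
where $\sigma_1\ge\sigma_2$ are the two largest singular values. We claim that
$$f\le\sqrt d/\pi_*,\qquad d\le n^2f/\pi_*.\tag{8}$$

First, $\sigma_1(M_w)\le p_w/\pi_*$. The matrix with rows $\xi_{z,w}$ differs from $M_w$ by a matrix of rank one, so $\sigma_2(M_w)\le\sum_z\|\xi_{z,w}\|_1$. Cauchy–Schwarz gives the first inequality. For the second, write
$$\xi_{z,w}(j)=\frac1{p_w}\sum_{z',j'}\pi_{z'}\big[M_w(z,j)M_w(z',j')-M_w(z,j')M_w(z',j)\big].$$
Each $2\times2$ minor has absolute value at most $\sigma_1\sigma_2\le(p_w/\pi_*)\sqrt{\sigma_1\sigma_2}$. Summing proves (8).

Write $d_A(k)$ and $f_A(k)$ when the same subset $A$ is observed throughout. By the Markov property and martingale convergence, the two posteriors in $d_A(k)$ converge to those in (6). So $d_A(k)\to0$, and (8) gives $f_A(k)\to0$.

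The product $\sigma_1\sigma_2$ is the operator norm of the second exterior power, and is therefore submultiplicative. As in [13], it follows that $f_A(k+k')\le f_A(k)f_A(k')$. Hence $f_A(k)\le C_0\rho^k$, with $C_0\ge1$ and $\rho<1$ common to all subsets.

Now fix any $\delta$ and take $W=R_{\delta,b}$, which the sliding windows determine. The observed subset $\{l:\delta_l\le-t\}$ is constant on each of at most $m+1$ intervals partitioning $(-b,0]$. Submultiplicativity gives $f\le C_0^{m+1}\rho^b$. By the Markov property, $(S_{-b},W)$ is at least as informative about $S_0$ as $Z_\delta$. Thus
$$F_b^{\rm sl}(\delta)\le\frac d2\le\frac{n^2C_0^{m+1}}{2\pi_*}\rho^b.\qquad∎$$

## Appendix F: Proof of Lemma 3

We start from two histories that have the same windows but different posteriors, and stretch them. The subspace argument is a quantitative form of a standard technique for weighted automata [16]. Put $N=n^2$ and $b_0=mN$.

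*Step 1: Two histories.* Choose $\delta$ with $F_{b_0}^{\rm sl}(\delta)>0$, and let $K=\max_l\delta_l+b_0$. By (2), there are two values of $R_{\delta,K}$, both of positive probability, that agree on all windows and give different posteriors for $S_0$. For $-K<t\le0$, define
$$A_t=\{l:t\le-\delta_l\},\qquad B_t=\{l:-\delta_l-b_0<t\le-\delta_l\}.$$
The two unnormalized posteriors are
$$\alpha=\pi\prod_tM^{A_t}_{a_t},\qquad\alpha'=\pi\prod_tM^{A_t}_{a'_t},$$
where $a_t$ and $a'_t$ agree on $B_t$. They are not proportional. Hence, for some states $z,z'$, the linear functional $\zeta(\xi)=\xi_{zz'}-\xi_{z'z}$ on $\mathbb R^N$ satisfies $\zeta(\alpha\otimes\alpha')\ne0$.

Split $(-K,0]$ into maximal intervals on which $(A_t,B_t)$ is constant. Call these *runs*, and let their lengths be $k_1,\ldots,k_r$ in time order. A run is *long* if its length is at least $N$, and *short* otherwise.

All windows have the same length, so each window is cut at most once by each other window. It is thus a union of at most $m$ runs. Since $b_0=mN$, every window contains a long run.

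*Step 2: Subspaces.* If run $i$ has subsets $(A,B)$, put
$$\mathcal G_i=\{M^A_a\otimes M^A_{a'}:\ a,a'\text{ agree on }B\}.$$
For a subspace $E$, let $E\mathcal G_i^k$ be the span of the vectors $\xi G_1\cdots G_k$ with $\xi\in E$ and $G_j\in\mathcal G_i$. Start with $E_0=\operatorname{span}(\pi\otimes\pi)$. For a short run, put $E_i=E_{i-1}\mathcal G_i^{k_i}$. For a long run, consider
$$T_j=\sum_{k\ge j}E_{i-1}\mathcal G_i^k.$$
These subspaces satisfy $T_{j+1}=T_j\mathcal G_i\subseteq T_j$. Their dimensions are at most $N$, so they are constant from $j=N$ on. Put $E_i=T_N$. Then
$$E_i=E_i\mathcal G_i\quad\text{for every long run},\qquad\text{and}\qquad\alpha\otimes\alpha'\in E_r.\tag{9}$$

*Step 3: Stretching.* We claim that there is a constant $C$ with the following property for all $b\ge1$ and all $i$. Every $\xi\in E_i$ is a linear combination, with coefficients of total absolute value at most $C^b\|\xi\|$, of vectors
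$$(\pi\otimes\pi)G^{(1)}\cdots G^{(i)}.\tag{10}$$
Here $G^{(j)}$ is a product of matrices from $\mathcal G_j$. It has $k_j$ factors if run $j$ is short, and between $b$ and $b+C$ factors if run $j$ is long.

We argue by induction on $i$, using that a linear surjection between finite-dimensional spaces has a bounded right inverse. This fact settles the step for a short run directly. For a long run, apply it $b$ times to $E_i=E_i\mathcal G_i$. Writing $G_w$ for the product along a word $w$ over $\mathcal G_i$, we get
$$\xi=\sum_{|w|=b}\xi_wG_w,\qquad\xi_w\in E_i,\qquad\sum_w\|\xi_w\|\le C_1^b\|\xi\|.$$
By finite dimensionality, $E_i\subseteq\sum_{k\le C_2}E_{i-1}\mathcal G_i^k$ for some $C_2$. Therefore
$$\xi_w=\sum_{|u|\le C_2}\xi_{u,w}G_u,\qquad\xi_{u,w}\in E_{i-1},\qquad\sum_u\|\xi_{u,w}\|\le C_3\|\xi_w\|.$$
None of these constants depends on $b$. Applying the induction hypothesis to each $\xi_{u,w}$ proves the claim.

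*Step 4: The stretched histories.* Expand $\alpha\otimes\alpha'$ as in Step 3 and apply $\zeta$. Some vector $\tilde\alpha\otimes\tilde\alpha'$ of the form (10), with $i=r$, satisfies
$$|\zeta(\tilde\alpha\otimes\tilde\alpha')|\ge c_1^b,$$
where $c_1>0$ does not depend on $b$.

Let $\tilde K=O(b)$ be the total length of its runs. Let $\tilde\delta_l$ be the total length of those runs in which source $l$ is unobserved. Then $\tilde\alpha$ and $\tilde\alpha'$ are the unnormalized posteriors of two values of $R_{\tilde\delta,\tilde K}$. Every original window contained a long run, so these values agree on the latest $b$ samples of every source.

Let $p,p'>0$ be their probabilities and $\nu,\nu'$ their normalized posteriors. Let $q$ be the posterior given their common windows of length $b$. By (1),
$$F_b^{\rm sl}(\tilde\delta)\ge\tfrac12\big(p\|\nu-q\|_2^2+p'\|\nu'-q\|_2^2\big)\ge\tfrac14\min\{p,p'\}\|\nu-\nu'\|_2^2.$$
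On the other hand, Cauchy–Schwarz gives
$$|\zeta(\tilde\alpha\otimes\tilde\alpha')|=pp'\big|(\nu_z-\nu'_z)\nu'_{z'}-(\nu_{z'}-\nu'_{z'})\nu'_z\big|\le pp'\|\nu-\nu'\|_2.$$
Since $(pp')^2\le\min\{p,p'\}$, we conclude that $F_b^{\rm sl}(\tilde\delta)\ge c_1^{2b}/4\ge(c_1^2/4)^b$. ∎
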